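# Revenue Maximization with Many Advertisers: A 0.54-Approximation and Hardness Below 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized social advertising, a host assigns disjoint sets of seed users to $h$ advertisers. Each advertiser's budget must cover both the seeds' incentives and the resulting engagements. Aslay, Bonchi, Lakshmanan and Lu introduced the problem of maximizing the host's revenue and gave guarantees that depend on the instance. The best published guarantee we know, due to Han et al., is $1/3$ for one advertiser and decays like $1/h$.

We give a randomized polynomial-time $0.54$-approximation for any number of advertisers. It never exceeds a budget, and it works for arbitrary monotone submodular revenue functions given by an oracle. We also show that the usual ratio $1-1/e$ is out of reach. For an absolute constant $\delta>0$, achieving $1-1/e-\delta$ is NP-hard, even if propagation is deterministic and the budgets may be slightly exceeded.

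## 1. Introduction

A social platform that pays influential users to endorse ads has to ration two resources. Each user can endorse only one ad, and each advertiser has a single budget for incentives and engagements.

**Revenue maximization.** Aslay et al. [1] formalized the host's problem, proved it NP-hard, and analyzed two greedy algorithms. Their guarantees (Theorems 2 and 3 of [1]) depend on curvatures and on the sizes of maximal feasible allocations, and can be arbitrarily small. Han et al. [2] removed the dependence on the network, but not the dependence on $h$. All guarantees below assume an oracle for the expected spread, and $\tau\in(0,1)$ is an accuracy parameter.

| | $h=1$ | $h=2,3$ | $h\ge4$ |
|---|---|---|---|
| Han et al. [2] | $1/3$ | $\frac1{2(h+1)(1+\tau)}$ | $\frac1{(h+6)(1+\tau)}$ |
| This paper | $0.54$ | $0.54$ | $0.54$ |

**Many advertisers.** The standard way to handle a budget is to guess a few valuable seeds. When $h$ is large, the guesses cannot be enumerated jointly. We let a linear program choose a distribution over guesses for each advertiser, with a fractional plan for the remaining seeds attached to each guess.

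Two losses then arise, one from rounding the plans and one from conflicts between them. Paying for them separately would give about $(1-1/e)^2<0.4$. We account for both at once, by reducing the analysis to the division of a single user among requests with explicit concave utilities.

**Contributions and roadmap.**

- After stating the problem (Section 2), we prove that its approximation threshold is strictly below $1-1/e$ (Theorem 1, Section 3).
- We give a relaxation and a rounding that keeps more than $0.54$ of its value (Sections 3.1–3.3).
- We turn these into a polynomial-time $0.54$-approximation (Theorem 2, Section 4).

Section 5 covers related work and the origin of our tools, and Section 6 lists open questions.

## 2. Problem Statement

**Business model.** Let $V$ be a set of $n$ users. Advertiser $i\in[h]$ has a budget $B_i\ge0$ and pays an incentive $c_i(u)\ge 0$ for each seed $u$. A seed set $S$ brings the host revenue $\pi_i(S)$ and costs the advertiser $\rho_i(S)=\pi_i(S)+c_i(S)$. For a vector $a$ we write $a(S)=\sum_{u\in S}a_u$. For a set function $f$ we write $f(A\mid S)=f(A\cup S)-f(S)$.

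**Propagation model.** In [1], $\pi_i(S)=cpe(i)\,\sigma_i(S)$. Here $cpe(i)$ is the price of an engagement, and $\sigma_i(S)$ is the expected number of users reachable from $S$ when each arc is kept independently with an ad-specific probability.

Our algorithm uses only that $\pi_i$ is monotone and submodular with $\pi_i(\emptyset)=0$. An oracle returns its values as rationals of polynomial length.

**Problem 1 (RM).** Find pairwise disjoint sets $S_1,\dots,S_h\subseteq V$ with $\rho_i(S_i)\le B_i$ for all $i$ that maximize $\sum_i\pi_i(S_i)$.

Let $\mathrm{OPT}$ be the optimum and put $\alpha=1-1/e$. Let $M$ be the largest value of $\pi_i(\{u\})$ subject to $\rho_i(\{u\})\le B_i$. We may assume that $M$ exists and is positive. Then $M\le \mathrm{OPT}\le nM$.

## 3. Hardness and Approximation

**Hardness.** We use the standard hardness of Label Cover [3, 4], in the regular form of [5].

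> For every $\eta>0$ there are constant alphabets $\Sigma,\Sigma'$ and a polynomial-time reduction from a 3SAT formula to a biregular bipartite graph on $(X,Y)$, of constant degrees, with a map $f_{xy}:\Sigma\to\Sigma'$ on each edge. A labeling $\ell$ satisfies the edge $xy$ if $f_{xy}(\ell(x))=\ell(y)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction.

The next lemma is essentially Feige's [5]. We include a proof because we need the linear bound and the fact that $r$ is constant.

**Lemma 1.** *For every $\varepsilon>0$ there are an integer $r\ge2$ and a polynomial-time reduction from a 3SAT formula to an integer $k$ and a system of $rk$ sets, with the following properties. If the formula is satisfiable, some $k$ sets cover the universe. Otherwise, for every $t\ge0$, any $t$ sets cover at most a fraction $\alpha+\varepsilon+(t/k-1)/e$.*

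*Proof.* Choose $q$ so that $(1-1/q)^{qT}\ge e^{-T}-\varepsilon/2$ for all $T\in[0,2]$. Then choose $d$ and $\eta$ with $q^2(4/d+d^2\eta)\le\varepsilon/2$, and take the corresponding Label Cover instance.

The elements are the tuples $(y,x_1,\dots,x_q,w)$, where $y\in Y$, each $x_l$ is a neighbor of $y$, and $w:\Sigma'\to[q]$. The set $(x,\sigma)\in X\times\Sigma$ contains this element if, for some $l$, we have $x_l=x$ and $w(f_{xy}(\sigma))=l$. Put $k=|X|$ and $r=|\Sigma|$. A labeling that satisfies all edges gives a cover by $k$ sets.

Suppose the formula is unsatisfiable. A choice of $t$ sets gives lists $L(x)\subseteq\Sigma$ of average size $T=t/k$. The claim is trivial for $T>2$, so assume $T\le2$. Pick a uniformly random element and put $P_l=f_{x_ly}(L(x_l))$. Each $x_l$ is uniform on $X$.

Fix $l\ne l'$. The probability that $L(x_l)$ or $L(x_{l'})$ has more than $d$ labels is at most $4/d$. Let $p$ be the probability that both have at most $d$ labels and $P_l\cap P_{l'}\neq\emptyset$. Label each $x$ at random from its list, and each $y$ by projecting a fresh random label from the list of a random neighbor. This satisfies a fraction at least $p/d^2$ of the edges in expectation, so $p\le d^2\eta$.

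The sets $P_l$ are therefore pairwise disjoint except with probability $\varepsilon/2$. When they are, the element is uncovered with probability at least $(1-1/q)^{\sum_l|L(x_l)|}$ over $w$. By Jensen's inequality, the uncovered fraction is at least $e^{-T}-\varepsilon$. Finally, $1-e^{-T}\le\alpha+(T-1)/e$. ∎

**Theorem 1.** *There are constants $\delta,\varrho>0$ for which it is NP-hard to find disjoint seed sets with revenue at least $(1-1/e-\delta)\,\mathrm{OPT}$ and payments $\rho_i(S_i)\le(1+\varrho)B_i$. This holds even if all arc probabilities are $0$ or $1$, all budgets are equal, and every single seed is affordable. No randomized polynomial-time algorithm achieves this revenue in expectation unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* We build three objects from the same formula.

The first is the conflict graph $H$ [6] of a Label Cover instance with $\eta=1/2$ and $s$ edges. A vertex of $H$ is an edge of that instance together with a satisfying pair of labels. Two vertices are adjacent if they label a common endpoint differently. If the formula is satisfiable, $H$ has an independent set of size $s$. Otherwise it has none larger than $s/2$. For absolute constants $\Delta$ and $C$, the graph $H$ has degrees at most $\Delta$ and has $m\le Cs$ edges.

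The other two come from Lemma 1. The system $\mathcal A$ has error $\varepsilon=1/(120C)$ and parameters $r,k$. The system $\mathcal B$ has error $\varepsilon/r$, cover size $k'$, and $n'$ sets, which we number by $\mathbb Z_{n'}$. Put
$$K=kk'n',\qquad \varrho=\frac1{36(2\Delta+r)}.$$

*Construction.* We first describe an instance in which each advertiser may spend $1$ on seed costs and revenue is not charged to the budget.

Every vertex of $H$ has a *prize* user. Every edge has a *free block* and a *paid block*. Each block consists of $rK$ users $(a,b,t)\in[rk]\times[k']\times\mathbb Z_{n'}$. There are two kinds of advertisers.

- Each vertex $v$ is an advertiser. Its prize costs $1$ and earns $1/3$. On an edge incident to $v$, users of the free block cost $0$ and users of the paid block cost $1/(\Delta K)$. For each $(b,t)$, take the fraction of the universe of $\mathcal A$ covered by the sets $a$ such that $v$ holds $(a,b,t)$ in either block. The revenue of $v$ on this edge is the average of these fractions.
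- Each block has *fillers* $(g,j)\in[(r-1)k]\times\mathbb Z_{n'}$. For such a filler, user $(a,b,t)$ of the block costs $1/k'$ and represents the set $t+j$ of $\mathcal B$. Its revenue is $k'/K$ times the fraction covered.

In all other cases a user costs $1$ and earns nothing. The fillers of one block can earn at most $r-1$ in total.

*Satisfiable formulas.* Give their prizes to an independent set of size $s$. Fix a cover $P$ of $\mathcal A$ with $|P|=k$, and a cover $p_1,\dots,p_{k'}$ of $\mathcal B$. On each edge, an endpoint without a prize takes the $K$ paid users with $a\in P$. The other endpoint takes the $K$ free users with $a\in P$.

In each block, filler $(g,j)$ takes the users $(a_g,b,p_b-j)$ for $b\in[k']$, where $a_g$ is the $g$-th index outside $P$. All these sets are disjoint and affordable. The revenue is $2rm+s/3$.

*Unsatisfiable formulas.* Allow each advertiser to spend up to $1+3\varrho$. By Lemma 1, an endpoint that holds $N$ users of an edge earns at most $\alpha+\varepsilon+(N/K-1)/e$ there. A filler that holds $N$ users of its block earns at most $(k'/K)(\alpha+\varepsilon/r)+(N-k')/(eK)$. So if the endpoints and fillers of an edge hold $N^*\le2rK$ such users in total, the edge yields at most
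$$2r\alpha+4\varepsilon-\frac{2rK-N^*}{eK}.$$

If both endpoints hold their prizes, they and the fillers use at most
$$6\varrho\Delta K+(1+3\varrho)(r-1)K\le (r-11/12)K$$
users of the paid block. The subtracted term is then at least $11/(12e)>1/3$.

The number of vertices that hold their prizes, minus the number of edges between them, is at most $s/2$. Hence the total revenue is at most
$$2r\alpha m+4\varepsilon m+s/6\le 2r\alpha m+s/5 .$$

*Realization as an RM instance.* Each revenue function above is a weighted coverage function. Let $W$ be a common denominator of the weights that is at least $200$ times the number of users and advertisers created so far. It can be chosen of polynomial size.

Replace each element of weight $w$ of advertiser $i$ by $wW$ new users. Join every user that covers the element to these new users, by arcs of probability $1$ for ad $i$ and $0$ for other ads. New users cost $1$ to everyone, so an advertiser can seed at most one of them. Set $cpe(i)=1/W$. The revenues are then as above, except that the seeds' own engagements add at most $1/200$ in total.

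Finally, multiply all costs by $\Gamma=(\Delta+2)/\varrho$ and set $B_i=(1+\varrho)\Gamma$. Each advertiser's revenue is at most $\Delta+2$, so the allocation for satisfiable formulas is feasible, as is every single seed. A payment of at most $(1+\varrho)B_i$ implies an unscaled seed cost of at most $1+3\varrho$.

It is thus NP-hard to distinguish $\mathrm{OPT}\ge2rm+s/3$ from the case in which even the relaxed budgets allow revenue at most $2r\alpha m+0.205s$. Take $\delta=1/(200(2rC+1))$. Since $\alpha/3>0.2107$,
$$(\alpha-\delta)(2rm+s/3)\ge 2r\alpha m+0.2057s .$$
Revenues in this instance are polynomially bounded and can be computed exactly. The claim about randomized algorithms follows by repetition. ∎

**Discussion.** The fillers leave only a small part of each block to the endpoints, which keeps the endpoints' coverage problems hard. Even to reach $1-1/e$ on an edge, one endpoint must pay for seeds. Collecting prizes is then an independent set problem, on which an algorithm loses more than a factor $1-1/e$.

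### 3.1 The Relaxation

From now on fix $\varepsilon=10^{-4}$ and $k=\varepsilon^{-4}$.

**Definition 1 (Cores and plans).** A *core* of advertiser $i$ is a set $C$ with $|C|\le k$ and $\rho_i(C)\le B_i$. Given $i$ and $C$, put $g(S)=\pi_i(S\mid C)$ and $\gamma=\pi_i(C)/k$. The set of *light* users is $L=\{u\notin C: g(\{u\})\le\gamma\}$.

A *plan* for $C$ is a pair $z\in[0,1]^V$, $a\in\mathbb R_{\ge0}^V$, both zero outside $C\cup L$, such that:

- for $u\in C$, $z_u=1$ and $a_u$ is the marginal revenue of $u$ given its predecessors in a fixed order of $C$;
- for $u\in L$, $a_u\le z_u\,g(\{u\})$;
- $\sum_u\big(a_u+c_i(u)z_u\big)\le B_i$.

The plan is *sound* if
$$\sum_{u\in L}\big(a_u-z_u\,g(u\mid S)\big)^+\le g(S)\qquad\text{for all }S\subseteq L.\tag{1}$$

Thus $z_u$ is the requested fraction of user $u$, and $a_u$ is the revenue credited to that request.

**Definition 2 (Fractional allocation).** A *fractional allocation* gives each advertiser $i$ a probability distribution $(x_{iC})_C$ on its cores and a plan $(z^{iC},a^{iC})$ for each core, such that $\sum_{i,C}x_{iC}z^{iC}_u\le1$ for every $u$. Its *value* is $\sum_{i,C}x_{iC}\,a^{iC}(V)$. It is *sound* if all its plans are.

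**Lemma 2.** *Some sound fractional allocation has value $\mathrm{OPT}$.*

*Proof.* Order the optimal seed set $O_i$ greedily by marginal revenue. Let $C$ consist of its first $k$ users, or of all of them if there are fewer. By submodularity, every user in $O_i\setminus C$ is light.

Give $C$ probability $1$ and let $z$ be the indicator vector of $O_i$. On $O_i\setminus C$, let $a$ list the successive marginals of $g$. Then $a(V)=\pi_i(O_i)$. For all $A\subseteq O_i\setminus C$ and $S\subseteq L$,
$$a(A)\le g(A)\le g(S)+\sum_{u\in A}g(u\mid S),$$
which gives (1). The plans of the other cores request no light users. ∎

### 3.2 Sharing One User

For $0\le\theta\le z\le1$, define
$$\phi_z(\theta)=1-(1-\theta)^{1/z},\qquad \phi_0(0)=0.$$
For $z>0$ this function is increasing and concave in $\theta$. Section 3.3 shows that granting a request $(z,a)$ with probability $\theta\le z$ earns essentially $a\,\phi_z(\theta)$. Here we study how to divide one user among independent random requests.

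We start with a numerical lemma. Let $D=0.2N_1+0.6N_2+N_3$, where the $N_j$ are independent Poisson variables with means $y,\lambda,\kappa$. Then
$$\Phi(y,\lambda,\kappa):=\mathbb E(1-D)^+=e^{-y-\lambda-\kappa}\Big(1+\frac{4y}5+\frac{3y^2}{10}+\frac{y^3}{15}+\frac{y^4}{120}+\frac{\lambda(2+y)}5\Big).$$

**Lemma 3.** *The following inequalities hold.*
$$\begin{aligned}
F_1(y)&:=\Phi\big(y,\,0,\,1-y/5\big)&&\le0.4501-0.05408y&&(0\le y\le5),\\
F_2(y)&:=\Phi\big(y,\,(5-y)/3,\,0\big)&&\le0.3237-0.0288y&&(0\le y\le5),\\
F_3(y)&:=\Phi\big(y,\,(2.25-y)/3,\,0\big)&&\le0.6229-0.0288y&&(0\le y\le2.25).
\end{aligned}$$

*Proof.* Direct differentiation gives the following table. Values are rounded to five decimals.

| | $F''$ has the sign of | $y$ | $F(y)$ | $F'(y)$ |
|---|---|---|---|---|
| $F_1$ | $4y^4-8y^3-21y^2-36y-30$ | $3.25$ | $0.27288$ | $-0.05418$ |
| $F_2$ | $y^4-4y^3-17y^2+60y-34$ | $0$ | $0.31479$ | $-0.02099$ |
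| | | $3.5$ | $0.22224$ | $-0.02888$ |
| $F_3$ | $y^4-4y^3-17y^2+38y-12$ | $0$ | $0.61408$ | $-0.02362$ |
| | | $2.25$ | $0.55774$ | $-0.02835$ |

By Descartes' rule, the first quartic has one positive root, and this root exceeds $3.25$. So $F_1$ is concave and then convex, with $3.25$ in the concave piece.

Each of the other quartics has at most three positive roots. Each is negative at $0$, positive at $1$, negative at the second listed point and at the right end of the domain, and positive for large $y$. So $F_2$ and $F_3$ are concave, then convex, then concave. The first concave piece lies in $[0,1]$, and the last contains the second listed point.

The tangents at $0$ lie below the claimed lines on $[0,1]$. The other three tangents lie below them on the whole domain. This proves the bounds on all concave pieces. Since $F_1(5)<0.1755$, the bounds also hold at both ends of every convex piece, and hence throughout it. ∎

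Next we bound the expected excess of demand over supply. Define
$$\psi(\theta,z)=0.018\,\theta+0.294(\theta-0.45z)^++0.216(\theta-0.2)^++0.244(\theta-0.6)^+ .$$

**Lemma 4.** *Let $(X_i,Z_i)$ be independent pairs with $0\le X_i\le Z_i\le1$ and $\sum_i\mathbb EZ_i\le1$. Then*
$$\mathbb E\Big(\sum_iX_i-1\Big)^+\le\sum_i\mathbb E\,\psi(X_i,Z_i).$$

*Proof.* Round each $X_i$ independently to a neighboring point of $\{0,0.2,0.6,1\}$, preserving its conditional mean. By Jensen's inequality, the left side does not decrease.

Next replace each rounded variable by the sum of a Poisson$(1)$ number of independent copies of it. The expected excess is convex in the number of copies, so again it does not decrease. The total now has the law of $D$, where $y,\lambda,\kappa$ are the expected numbers of variables rounded to $0.2$, $0.6$ and $1$.

Put $\nu=0.2y+0.6\lambda$ and $\mu=\nu+\kappa=\sum_i\mathbb EX_i\le1$. We have
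$$\sum_i\mathbb E(X_i-0.2)^+=0.4\lambda+0.8\kappa,\qquad\sum_i\mathbb E(X_i-0.6)^+=0.4\kappa .$$
Moreover, $\sum_i\mathbb E(X_i-0.45Z_i)^+$ is at least $\mu-0.45$. It is also at least $0.55\kappa$, because $(\theta-0.45)^+\ge\frac{0.55}{0.4}(\theta-0.6)^+$ on $[0,1]$. It therefore suffices to prove, whenever $\mu\le1$, that
$$\mathbb E(D-1)^+\le0.018\mu+0.294\max\{\mu-0.45,\ 0.55\kappa\}+0.0864\lambda+0.2704\kappa.\tag{2}$$

Fix $\kappa$ and multiply $(y,\lambda)$ by a common factor. The left side of (2) is convex in this factor, since its second derivative is a nonnegative combination of second differences of a convex function. The right side is affine on the range $0.45(1-\kappa)\le\nu\le1-\kappa$. So two cases suffice.

*Case 1: $\nu\le0.45(1-\kappa)$.* Let $E_0=\mathbb E(0.2N_1+0.6N_2-1)^+$. When $\nu=0.45$, Lemma 3 gives
$$E_0=F_3(y)-0.55\le0.018\nu+0.0864\lambda .$$
By the same convexity, $E_0\le0.018\nu+0.0864\lambda$ for all $\nu\le0.45$. Now
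$$\mathbb E(D-1)^+=\mu-1+e^{-\kappa}(1-\nu+E_0)\le\kappa-(1-\nu)(1-e^{-\kappa})+E_0 .$$
From $e^\kappa\ge1+\kappa+\kappa^2/2$ and $\kappa\le1$ we get $1-e^{-\kappa}\ge\kappa/(1+2\kappa/3)$. Also, $1-\nu\ge0.55+0.45\kappa\ge0.55(1+2\kappa/3)$. The left side of (2) is therefore at most $0.45\kappa+0.018\nu+0.0864\lambda$. The right side equals $0.4501\kappa+0.018\nu+0.0864\lambda$.

*Case 2: $\mu=1$.* Here $\mathbb E(D-1)^+=\Phi(y,\lambda,\kappa)$. Fix $y$ and put $t=0.4\lambda$. Then $t$ ranges over $[0,t_1]$, where $t_1=2(5-y)/15\le2/3$. Write $b=0.4501-0.05408y$ and $d=0.1896$. After multiplication by $e^t$, inequality (2) reads
$$J(t):=e^t(b-dt)-F_1(y)-\tfrac12(2+y)e^{-1-0.8y}\,t\ \ge\ 0 .$$
The first two bounds of Lemma 3 give $J(0)\ge0$ and $J(t_1)\ge0$, so assume $0<t<t_1$.

The function $F_1$ is decreasing, since $F_1'(y)=-e^{-1-0.8y}(6y+6y^2+3y^3+y^4)/150$. Thus $F_1(y)\le1/e<2d$. Using $b\le3d$ and $e^t(1-t)\le1$, we obtain
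$$J''(t)=e^t(b-2d-dt)\le(b-2d)^+\le J(0).$$
Comparing $J$ with its chord gives
$$J(t)\ge\Big(1-\frac t{t_1}\Big)J(0)-\frac{t(t_1-t)}2J(0)=\Big(1-\frac t{t_1}\Big)\Big(1-\frac{t\,t_1}2\Big)J(0)\ge0. \qquad∎$$

**Lemma 5.** *Let $(Z_i,A_i)\in[0,1]\times\mathbb R_{\ge0}$ be independent, finitely supported pairs. Suppose $\sum_i\mathbb EZ_i\le1$, and $A_i=0$ whenever $Z_i=0$. Then*
$$\mathbb E\max\Big\{\sum_iA_i\,\phi_{Z_i}(\theta_i):\ 0\le\theta_i\le Z_i,\ \sum_i\theta_i\le1\Big\}\ \ge\ 0.5409\sum_i\mathbb EA_i .$$

*Proof.* For a price $p>0$, let $X_i(p)$ be the length of the initial interval of $[0,Z_i]$ on which $A_i\phi_{Z_i}'>p$. Serving the largest marginal utilities first shows that the maximum equals $\int_0^\infty\min\{1,\sum_iX_i(p)\}\,dp$. Also, for every $t\ge0$,
$$\int_0^\infty(X_i(p)-t)^+dp=A_i\big(\phi_{Z_i}(Z_i)-\phi_{Z_i}(\min\{t,Z_i\})\big).$$
Write $\min\{1,x\}=x-(x-1)^+$, apply Lemma 4 at every price, and integrate. The expected maximum is then at least $\sum_i\mathbb E[A_i\beta(Z_i)]$, where
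$$\beta(z)=0.228\,\phi_z(z)+0.294\,\phi_z(0.45z)+0.216\,\phi_z(\min\{z,0.2\})+0.244\,\phi_z(\min\{z,0.6\}).$$
It remains to show that $\beta\ge0.5409$ on $(0,1]$.

For $z\le0.2$, the bound $\phi_z(sz)\ge1-e^{-s}$ gives
$$\beta(z)\ge0.688(1-e^{-1})+0.294(1-e^{-0.45})>0.5414 .$$

The function $\beta$ is convex on each of $[0.2,0.6]$ and $[0.6,1]$, because its terms are.

- For $t\in\{0.2,0.6\}$, the function $z\mapsto(1-t)^{1/z}$ is concave where $2z\ge-\ln(1-t)$. This includes all $z\ge t$.
- For $s\le1$, we have $(1-sz)^{1/z}=e^{-s\,\omega(sz)}$ with $\omega(z)=\sum_{j\ge0}z^j/(j+1)$. This is concave in $z$ if $(\omega')^2\le\omega''$. The coefficient of $z^j$ in $(\omega')^2$ is a sum of $j+1$ terms, each at most $\frac{j+1}{j+2}$. The coefficient in $\omega''$ is $(j+1)\frac{j+2}{j+3}$, which is larger.

Direct evaluation gives
$$\beta(0.45)>0.5476,\quad0<\beta'(0.45)<0.016,\qquad\beta(0.85)>0.54163,\quad0<\beta'(0.85)<0.0028 .$$
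The tangents at these points show that $\beta>0.5436$ on $[0.2,0.6]$ and $\beta>0.5409$ on $[0.6,1]$. ∎

### 3.3 Rounding

**Algorithm 1.** The input is a fractional allocation, which need not be sound.

1. Each advertiser $i$ independently draws a core from its distribution. Let $(z^i,a^i)$ be the plan of that core.
2. For each user $u$, compute shares $\theta^i_u$ that attain the maximum in Lemma 5 for the requests $(z^i_u,a^i_u)$. Independently across users, offer $u$ to at most one advertiser, choosing $i$ with probability $\theta^i_u$.
3. Each advertiser $i$, with core $C$, light users $L$ and plan $(z,a)$, proceeds as follows. Put $T=a(L)$ and $Q=\sum_{u\in L}c_i(u)z_u$.
   - Let $C'$ be the set of offered users in $C$.
   - Reject every light user with $c_i(u)>\varepsilon^3Q$. Put each other offered light user in a set $R$, independently with probability $1-\varepsilon$.
   - If $c_i(R)>Q$, let $R'=\emptyset$. Otherwise let $R'$ be the longest prefix of $R$, in a fixed order, with $g(R')\le T$.
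   - Output $S_i=C'\cup R'$.

Condition (1) has exponentially many constraints, so we check it only on random *test sets*. Given the plans and shares, fix an advertiser. For each light user $u$, let $\theta'_u=\Pr[u\in R]$ and $\tau_u=-\ln(1-\theta'_u)/z_u$, with $\tau_u=0$ if $z_u=0$.

For $t\ge0$, let $R_t$ contain each light user $u$ independently with probability $1-e^{-z_u(\tau_u-t)^+}$. The advertiser's test set is $R_\xi$, where $\xi$ is an independent exponential variable with mean $1$.

**Lemma 6.** *Algorithm 1 always returns a feasible allocation. Suppose its input has value $\Lambda$, and let $q$ be the probability that some advertiser's test set violates (1). Then its expected revenue is at least $(0.5409-3\varepsilon)\Lambda-hnMq$.*

*Proof.* The output sets are disjoint, and
$$\rho_i(S_i)\le\rho_i(C)+g(R')+c_i(R')\le\rho_i(C)+T+Q\le B_i .$$

Condition on the plans, fix an advertiser, and omit its index from $z$, $a$ and $\theta$. Let $p$ be the conditional probability that its test set violates (1). Put $A=a(V)=\pi_i(C)+T$. Submodularity gives $\pi_i(S_i)\ge a(C')+g(R')$. Since $\phi_1(\theta)=\theta$,
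$$\mathbb E\,a(C')=\sum_{u\in C}a_u\phi_{z_u}(\theta_u).\tag{3}$$

*The value of $R$.* Let $G(t)=\mathbb E\,g(R_t)$. The set $R_0$ has the law of $R$, and $G(t)=0$ for large $t$. Except at finitely many $t$,
$$G(t)-G'(t)=\mathbb E\Big[g(R_t)+\sum_{u:\tau_u>t}z_u\,g(u\mid R_t)\Big]\ge\sum_{u:\tau_u>t}a_u-T\Pr[R_t\text{ violates (1)}].$$
Multiplying by $e^{-t}$ and integrating over $t\ge0$ yields
$$G(0)\ge\sum_{u\in L}a_u(1-e^{-\tau_u})-Tp=\sum_{u\in L}a_u\phi_{z_u}(\theta'_u)-Tp .$$

The light users with $c_i(u)>\varepsilon^3Q$ have $\sum z_u\le\varepsilon^{-3}$, and hence $\sum a_u\le\gamma\varepsilon^{-3}=\varepsilon\pi_i(C)$. For the other light users, concavity gives $\phi_{z_u}(\theta'_u)\ge(1-\varepsilon)\phi_{z_u}(\theta_u)$. Put $U=\sum_{u\in L}a_u\phi_{z_u}(\theta_u)$ and $G=G(0)$. Since $U\le T$,
$$\min\{T,G\}\ge U-\varepsilon A-Tp.\tag{4}$$

*The loss from trimming.* The cost $c_i(R)$ has mean at most $(1-\varepsilon)Q$ and variance at most $\varepsilon^3Q^2$. By Chebyshev's inequality, $\Pr[c_i(R)>Q]\le\varepsilon$. The Efron–Stein inequality and submodularity give
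$$\operatorname{Var}g(R)\le\mathbb E\sum_{u\in R}g(u\mid R\setminus\{u\})^2\le\gamma G .$$
If $G>0$, then $\min\{T,g(R)\}\ge\frac{\min\{T,G\}}G\big(G-|g(R)-G|\big)$. So in all cases
$$\mathbb E\min\{T,g(R)\}\ge\min\{T,G\}-\sqrt{\gamma T}.$$

When $c_i(R)\le Q$, we have $g(R')\ge\min\{T,g(R)\}-\gamma$. Using (4) and $\gamma\le\varepsilon^4A$, we obtain
$$\mathbb E\,g(R')\ge\min\{T,G\}-\sqrt{\gamma T}-\gamma-\varepsilon T\ge U-3\varepsilon A-Tp.\tag{5}$$

*Summing up.* Every user of a core is affordable alone, so $\gamma\le M$ and $T\le nM$. Add (3) and (5), sum over the advertisers, and average over the plans. The expected revenue is at least
$$\sum_{u\in V}\mathbb E\sum_ia^i_u\,\phi_{z^i_u}(\theta^i_u)-3\varepsilon\Lambda-hnMq .$$
Lemma 5, applied to each user, bounds the first term below by $0.5409\Lambda$. ∎

## 4. A Polynomial-Time Algorithm

We do not need to solve the relaxation exactly. By Lemma 6, a candidate solution either rounds well or produces, with noticeable probability, a test set that exposes a violated constraint.

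**Theorem 2.** *There is a randomized polynomial-time algorithm for RM that, for any number of advertisers, always returns a feasible allocation and has expected revenue at least $0.54\cdot\mathrm{OPT}$. It needs only value oracles for the monotone submodular functions $\pi_i$.*

*Proof.* There are at most $h(n+1)^k$ cores. Use the variables $x_{iC}$, $\hat z^{iC}=x_{iC}z^{iC}$ and $\hat a^{iC}=x_{iC}a^{iC}$. Apart from soundness, Definitions 1 and 2 become polynomially many linear constraints. Soundness becomes the family
$$\sum_{u\in S'}\big(\hat a^{iC}_u-\hat z^{iC}_u\,g(u\mid S)\big)\le x_{iC}\,g(S)\qquad(S,S'\subseteq L).\tag{6}$$

Try every target $\Lambda_0=M(1+\varepsilon)^j\le nM$, with $j\ge0$, and keep the best allocation found. One target satisfies $\mathrm{OPT}/(1+\varepsilon)\le\Lambda_0\le\mathrm{OPT}$. For that target, Lemma 2 shows that the polytope of sound fractional allocations of value at least $\Lambda_0$ is nonempty.

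Run the ellipsoid method for rational polyhedra [7] on this polytope. It makes at most $N$ separation queries, for a known polynomial $N$. Answer each query as follows.

1. If an explicit constraint or the value constraint is violated, return it.
2. Otherwise draw plans and test sets $\lceil(hn/\varepsilon)\ln(N/\varepsilon)\rceil$ times. If a test set $S$ violates (1), return inequality (6), taking for $S'$ the users whose terms in (1) are positive.
3. If no violation is found, stop and run Algorithm 1 on the query point with fresh randomness.

Every returned inequality is valid and the polytope is nonempty, so the procedure stops within $N$ queries. A point with $q>\varepsilon/(hn)$ passes step 2 with probability at most $\varepsilon/N$. The final point therefore has $q\le\varepsilon/(hn)$ with probability at least $1-\varepsilon$. By Lemma 6 and $M\le\mathrm{OPT}$, the expected revenue is at least
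$$(1-\varepsilon)\Big(\frac{0.5409-3\varepsilon}{1+\varepsilon}-\varepsilon\Big)\mathrm{OPT}\ \ge\ 0.5403\,\mathrm{OPT}.$$

The shares and sampling probabilities can be computed to exponentially small error in polynomial time, and the slack $0.0003$ absorbs this error. Feasibility is unaffected, because Algorithm 1 enforces it by exact comparisons. ∎

**Discussion.** The exponent of the running time is a very large constant, so Theorem 2 is a result about approximability and does not give a practical method.

Lemma 5 is close to best possible. Take many tiny deterministic requests with total size $0.52$ and $A_i=1.78Z_i$. Add many rare requests with $Z_i=A_i=1$ and total probability $0.48$. In the limit, the ratio in Lemma 5 is
$$\frac{e^{-0.48}\cdot0.52\cdot1.78\,\alpha+(1-e^{-0.48})\big(1+0.52(0.78-\ln1.78)\big)}{0.48+0.52\cdot1.78}<0.558 .$$

## 5. Related Work

**Social advertising.** The closest works are [1] and [2]. Han et al. also give scalable algorithms that need no oracle and may exceed the budgets by a chosen factor. Theorem 1 covers such algorithms when the factor is small enough. Lakhotia and Kempe [8] bound the number of seeds instead of charging incentives. They obtain essentially $1/2$ in general, and $1-1/e$ for independent cascades with monetary budgets met in expectation. Tang and Yuan [9] study one advertiser under a different objective.

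**Assignment with budgets.** The ratio $1-1/e$ is attainable for submodular welfare without budgets [10], and for generalized assignment with linear values [11, 12]. Fairstein et al. [13] conjectured that it is also attainable for submodular generalized assignment, which Klimm and Knaack [14] study online. The intermediate instance in the proof of Theorem 1 rules this out unless $\mathrm{NP}=\mathrm{RP}$, even for a sum of coverage functions, one per bin.

**Techniques.** Several of our tools come from earlier work.

- Guessing valuable elements follows Sviridenko [15], and trimming a rounded set follows Kulik, Shachnai and Tamir [16].
- Drawing one configuration per advertiser and resolving conflicts user by user follows [11, 12]. Lemma 5 treats fractional requests with concave utilities in this framework.
- Condition (1) refines the relaxation $f^*$ of Calinescu et al. [17] by crediting value to individual users. The differential inequality in Lemma 6 adapts their exponential-clock argument.
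- Sampling from that process to either round or find a cut is the approach of Buchbinder, Naor and Wajc [18].

## 6. Conclusions

With arbitrarily many advertisers, the best polynomial-time ratio for RM lies between $0.54$ and $1-1/e-\delta$, assuming $\mathrm{NP}\ne\mathrm{RP}$. We have not determined it, and our $\delta$ is very small. Three questions remain:

(i) Can the rounding be improved by reusing the budget that an advertiser saves when it loses a conflict?

(ii) Does the hardness persist when incentives are proportional to singleton spreads?

(iii) Can a ratio above $1/2$ be achieved by an algorithm that scales to large networks?
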